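# ON THE RELATION BETWEEN INDEX AND STOCK OPTION PRICES IN FACTOR MARKETS: A CONVEX ORDER APPROACH

Claude

*Autonomous unpublished manuscript*

Best-possible bounds on a multi-asset option, given single-stock option prices and correlations, are NP-hard to find. We study this problem when the correlation matrix is the sum of a diagonal matrix and a matrix generated by $r$ factors. We assume that every price stays within a fixed number of standard deviations of its mean, and we make no independence assumption. When every stock has arbitrarily close substitutes, the data are consistent if and only if, for some distribution of the factors, each stock can dominate its systematic part in convex order. This gives the exact limiting bounds on diversified index options. In a finite market with $r\ge2$ factors, at most $O(v^{-(r+3)/2})$ stocks violate the domination by more than $v$, and this order cannot be improved. Our main result is an approximation scheme for finite markets and Lipschitz payoffs on a fixed number of arbitrary baskets. For fixed $r$ and accuracy $\varepsilon$, it solves polynomially many semidefinite problems of polynomial size. It matches all single-stock data exactly, and the correlations up to a common factor $1-O(\varepsilon^2)$. Under an interiority condition on the correlations, it finds the best-possible bound for normalized baskets to within $2\varepsilon$.

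## 1. INTRODUCTION

Options on individual stocks reveal much about the distribution of each stock, and correlations describe how the stocks move together. A basic problem is to determine what the two imply for an option on several stocks when only the absence of arbitrage is assumed. Bertsimas and Popescu (2002) formulated this as a moment problem. They observed that options on one stock should carry information about options on another, and concluded that best-possible bounds are NP-hard to find. Their relaxation allows negative prices and enumerates the regions on which all payoffs are linear or quadratic. With one quoted call on each of $m$ stocks, there are already $2^m$ regions.

The correlation matrices used in practice, however, are usually generated by a few factors. This suggests the following questions:

(1) When are single-stock option prices consistent with a factor correlation matrix in a large market?

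(2) What are the best-possible bounds on index options in such a market?

(3) How far can a finite market depart from the answer to Question (1)?

(4) Can the bounds in a given finite market be approximated with effort polynomial in the number of stocks?

Each kind of information is well understood separately. Scarf (1958), Lo (1987), Boyle and Lin (1997), and Popescu (2007) derive bounds from means and covariances. Hobson et al. (2005) and d'Aspremont and El Ghaoui (2006) derive basket bounds from option prices. The methods of Henrion et al. (2023) and Neufeld et al. (2023) accept very general data, but have no guarantee that is polynomial in the number of assets. Padmanabhan et al. (2021) obtain tractable cases by leaving most correlations unspecified. Unluturk et al. (2026) prescribe lower bounds on covariances, and for nonnegative variables their exact formulations are completely positive programs.

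Closer to our subject are Bernard et al. (2017) and Ansari et al. (2024). They use information on the joint distribution of each asset with a common factor, and leave the residual dependence free. Here those joint distributions and the distribution of the factors are all unknown, while every correlation is prescribed. This is the setting of the arbitrage pricing theory of Ross (1976) and Chamberlain and Rothschild (1983), whose conclusions concern expected returns. Our objective is to develop such a theory for option prices and to turn it into an algorithm.

To formulate the problem, we work under the pricing measure with zero interest rate. Let $X_i$ be the price of stock $i$ at maturity, standardized to have mean zero and variance one. **Throughout, we assume that $|X_i|\le L$.** For a price in $[0,\bar x_i]$ with mean $\mu_i$ and standard deviation $\sigma_i$, any $L\ge\bar x_i/\sigma_i$ will do.

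The information on stock $i$ is a nonempty, weakly closed, convex set $\mathcal M_i$ of distributions on $[-L,L]$ with mean zero and variance one. It may express limited liability, call prices, bid-ask intervals, higher moments, or the whole distribution. The correlation matrix is
$$R=BB'+D,$$
where $B$ has rows $\beta_i\in\mathbb R^r$, $r\ge1$, and $D$ is diagonal with entries $\delta_i=1-|\beta_i|^2\ge0$.

The option pays $\phi(A'X)$, where $\phi:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and the matrix $A$, with rows $a_i\in\mathbb R^d$, defines $d$ baskets. We consider
$$
\begin{aligned}
U(t)=\text{maximize}\quad&E[\phi(A'X)],\\
\text{subject to}\quad&\operatorname{law}(X_i)\in\mathcal M_i,&&i=1,\dots,m,\\
&E[X_iX_j]=t\,\beta_i\cdot\beta_j,&&i\ne j,
\end{aligned}\tag{1}
$$
with $U(t)=-\infty$ if the problem is infeasible. The best-possible upper bound is $U(1)$, and replacing $\phi$ by $-\phi$ gives the lower bound. We call a feasible solution for $t=1$ a *model*, and call the data *consistent* if a model exists.

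The paper contains the following results.

1. In §3 we characterize consistency when every stock has arbitrarily close substitutes, and we reduce the limiting bounds on diversified indices to an $r$-dimensional problem. For one factor, positive loadings, and known marginals, we solve that problem explicitly. This answers Questions (1) and (2).

2. In §4 we bound the number of stocks in any finite market that violate this characterization by a given amount. The order of the bound is optimal for $r\ge2$, and optimal up to a squared logarithm for $r=1$. This answers Question (3).

3. In §5 we give an approximation scheme for Problem (1) with $r$, $d$, and $L$ fixed. It needs neither substitutes nor diversification. Its guarantee allows a slight shrinkage of the correlations, and becomes an additive approximation of $U(1)$ under an interiority condition. This is our answer to Question (4).

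## 2. FACTORS AND CONVEX ORDER

A random vector is *isotropic* if it has mean zero and identity covariance matrix. Let $\nu$ be a distribution on $[-L,L]$ with mean zero and variance one. For an integrable $Y$ and $c>0$, we write $Y\preceq c\nu$ if
$$E[\psi(Y)]\le\int\psi(cx)\,d\nu(x)\quad\text{for all convex }\psi.$$
Equivalently, $Y$ has mean zero, and no call on $Y$ is worth more than the call with the same strike on $cX$, where $X\sim\nu$. We enlarge probability spaces whenever needed. The next proposition is proved in the Appendix.

**PROPOSITION 1.** *(a) Every model can be written as $X_i=\beta_i\cdot F+e_i$, where $F$ is isotropic, and $e$ has mean zero, has covariance matrix $D$, and is uncorrelated with $F$.*

*(b) If $Y\preceq c\nu$, then $|Y|\le cL$ and $E[Y\mid\mathcal G]\preceq c\nu$ for every $\sigma$-field $\mathcal G$. If also $Y'\preceq c'\nu$, then $Y+Y'\preceq(c+c')\nu$, whatever their joint distribution.*

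*(c) If $E[Y]=0$ and $|Y|\le c/L$, then $Y\preceq c\nu$.*

*(d) Let $Y_i\preceq c\nu_i$ be functions of a random vector $W$. Then there are $X_i\sim\nu_i$, conditionally independent given $W$, with $E[cX_i\mid W]=Y_i$. In particular, $c^2E[X_iX_j]=E[Y_iY_j]$ for $i\ne j$.*

If $E[e_i\mid F]=0$, then $X_i$ dominates $\beta_i\cdot F$ by Jensen's inequality. This is the classical link between risk and option values (see Jagannathan 1984). Our residuals are merely uncorrelated, so the domination can fail. We will show that it can fail substantially for only a few stocks.

## 3. BOUNDS ON INDEX OPTIONS IN LARGE MARKETS

### 3.1. Bounds for Several Factors

Consider an infinite sequence of stocks whose loadings span $\mathbb R^r$. We say that *every stock has close substitutes* if, for each $i$, there are distinct indices $j_1,j_2,\dots$ with $\beta_{j_n}\to\beta_i$ and $\mathcal M_{j_n}\to\mathcal M_i$. The second limit is in the Hausdorff metric induced by the 1-Wasserstein distance. This property holds almost surely when the pairs $(\beta_i,\mathcal M_i)$ are sampled independently from one population.

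We call an isotropic $F$ *admissible* if for every $i$ there is a $\nu_i\in\mathcal M_i$ with
$$\beta_i\cdot F\preceq\nu_i.\tag{2}$$

**THEOREM 1 (OPTIMAL BOUNDS IN LARGE MARKETS).** *Suppose that every stock has close substitutes.*

*(a) The data on the first $m$ stocks are consistent for every $m$ if and only if an admissible $F$ exists.*

*(b) Suppose that this is the case. Let $B_m$ be the loading matrix of the first $m$ stocks, and let the baskets $A_m$ satisfy $A_m'B_m\to Q$ and $\operatorname{tr}(A_m'A_m)\to0$. Then the best-possible upper bounds converge to*
$$\max\{E[\phi(QF)]:F\text{ admissible}\}.$$

**PROOF.** If $F$ is admissible, Proposition 1(d) gives a model for each $m$. Its residuals $X_i-\beta_i\cdot F$ are uncorrelated with variances $\delta_i$, so $A_m'X-QF\to0$ in mean square. Its prices therefore converge to $E[\phi(QF)]$.

Conversely, let $X^m$ be an optimal model for the first $m$ stocks, which exists by compactness. Let $F^m$ be given by Proposition 1(a). Every subsequence has a further subsequence along which $(F^m,X_1^m,X_2^m,\dots)$ converges in finite-dimensional distributions, say to $(F,X)$. The $X_i$ have distributions in $\mathcal M_i$ and the prescribed correlations. By Fatou's lemma, the variables $e_i=X_i-\beta_i\cdot F$ satisfy $E[(\sum c_ie_i)^2]\le\sum c_i^2$ for all finite sums.

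Let $\bar X_{i,n}$ be the average of the first $n$ substitutes of stock $i$, and let $\bar\nu_{i,n}$ be the average of their distributions. Then $\bar X_{i,n}\to\beta_i\cdot F$ in mean square, and $\bar X_{i,n}\preceq\bar\nu_{i,n}$ by Jensen's inequality. Because $\mathcal M_i$ is convex and compact, $\bar\nu_{i,n}$ has a limit point $\nu_i\in\mathcal M_i$, and (2) follows. Moreover,
$$E[(\beta_i\cdot F)(\beta_j\cdot F)]=\lim_nE[\bar X_{i,n}\bar X_{j,n}]=\beta_i\cdot\beta_j$$
for all $i,j$. Because the loadings span $\mathbb R^r$, the vector $F$ is isotropic, and hence admissible.

Finally, $A_m'X^m-QF^m\to0$ in mean square, and the $F^m$ are uniformly integrable. Thus the bounds converge along the subsequence to $E[\phi(QF)]$. Together with the first paragraph, this proves both parts. □

### 3.2. Closed-Form Bounds for One Factor

Let $r=1$, $\beta_i>0$, and $\mathcal M_i=\{\nu_i\}$. For a mean-zero $Y$, let $\Lambda_Y(p)$ be the integral of its quantile function over $[1-p,1]$. This is the largest value of $E[Y1_G]$ over events $G$ of probability $p$. We use the standard facts that $Y\preceq\nu$ if and only if $\Lambda_Y\le\Lambda_\nu$, and that
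$$E[(Y-k)^+]=\max_{0\le p\le1}\{\Lambda_Y(p)-pk\},\qquad \operatorname{Var}(Y)=\int_0^1\Lambda_Y'(p)^2\,dp.$$
Every concave Lipschitz function that vanishes at $0$ and $1$ equals $\Lambda_Y$ for some bounded $Y$. One such function is
$$\Lambda^*(p)=\inf_i\Lambda_{\nu_i}(p)/\beta_i.$$

**THEOREM 2 (OPTIMAL BOUNDS ON AN INDEX CALL).** *In this setting, suppose that every stock has close substitutes. The data are consistent for every $m$ if and only if $\int_0^1(\Lambda^{*\prime})^2\ge1$. In that case, consider indices as in Theorem 1(b) with $d=1$ and $Q=1$. The limiting upper bound on a call with strike $k$ is*
$$\max_{0\le p\le1}\Big\{\min\Big(\sqrt{p(1-p)},\ \inf_i\frac{\Lambda_{\nu_i}(p)}{\beta_i}\Big)-pk\Big\}.\tag{3}$$
*The limiting lower bound is the least $c\ge\max(0,-k)$ for which $\Lambda_c(p)=\min(\Lambda^*(p),c+pk)$ satisfies $\int_0^1(\Lambda_c')^2\ge1$.*

**PROOF.** A mean-zero $F$ is admissible exactly when $\Lambda_F\le\Lambda^*$ and $\operatorname{Var}(F)=1$. A mean-zero distribution dominates some variable of variance one exactly when its own variance is at least one: necessity follows from convexity of $x^2$, and sufficiency by rescaling. This proves the consistency criterion. It also proves the lower bound, because $F$ is admissible with call price at most $c$ exactly when $\Lambda_F\le\Lambda_c$ and $\operatorname{Var}(F)=1$.

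The Cauchy–Schwarz inequality gives $\Lambda_F(p)\le\sqrt{p(1-p)}$, so (3) is an upper bound. If the maximum is attained at $p=0$ or $p=1$, every admissible $F$ achieves it.

Otherwise, let $p$ be a maximizer and let $y$ be the minimum in (3). The piecewise linear function $\Lambda^0$ through $(0,0)$, $(p,y)$, and $(1,0)$ lies below $\Lambda^*$. It corresponds to variance $y^2/(p(1-p))\le1$. By continuity, some convex combination of $\Lambda^0$ and $\Lambda^*$ corresponds to variance one. This combination is admissible and is at least $y$ at $p$, so it achieves (3). □

The first term in the minimum in (3) gives the mean-variance bound of Scarf (1958) and Lo (1987). For an index with nonnegative weights, the bound from marginals alone (Hobson et al. 2005) uses a weighted *average* of the functions $\Lambda_{\nu_i}/\beta_i$. Correlation information replaces this average by the *infimum*, taken over all stocks, including those outside the index.

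### 3.3. Example

Suppose that half of the stocks have loading $4/5$ and take the values $-2,0,2$ with probabilities $1/8,3/4,1/8$. The others have loading $1/2$ and take the values $\pm1$. Then
$$\Lambda^*(p)=\min(2p,\ 5/16,\ 2(1-p)).$$
Consider a call with $k=0$ on the equally weighted index, scaled to have loading one. In the limit, the marginals alone give the upper bound $15/26$, and the mean and variance alone give $1/2$. Theorem 2 gives the exact range $[1/4,\,5/16]$.

## 4. BOUNDS ON THE NUMBER OF EXCEPTIONAL STOCKS

We return to a finite market. Given a model $X_i=\beta_i\cdot F+e_i$, we measure the failure of (2) by
$$v_i=\sup_k\big\{E[(\beta_i\cdot F-k)^+]-E[(X_i-k)^+]\big\}.$$
This is the largest amount by which a call on the stock is cheaper than the same call on its systematic part. In the theory of Ross (1976), at most $O(v^{-2})$ expected returns miss the pricing relation by more than $v$. For options, the exponent depends on the number of factors.

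**THEOREM 3 (NUMBER OF VIOLATIONS).** *(a) There is a constant $C=C(r,L)$ such that in every model, for $0<v\le1$,*
$$\#\{i:v_i>v\}\le\begin{cases}Cv^{-2}\log^2(2/v),&r=1,\\ Cv^{-(r+3)/2},&r\ge2.\end{cases}$$

*(b) For every $r$ there are $L$ and $c>0$ such that, for all small $v$, some market has a model in which at least $cv^{-(r+3)/2}$ stocks have $v_i>v$.*

The proof of Part (a) is a chaining argument in the spirit of Matoušek (1996). It needs only that the covariance matrix of $e$ has norm at most one, so it also covers approximate factor structures. Part (b) uses nearly orthogonal ridge functions, as do Candès (1999) and Siegel and Xu (2024) in approximation theory.

We need the packing lemma of Haussler (1995), in the form given by Matoušek (1999, Lemma 5.14). Suppose that a family of sets cuts out $O(n^r)$ different subsets from any $n$ points. Then, under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\theta$ has $O(\theta^{-r})$ members. The constant does not depend on the measure. (General measures reduce to counting measures by sampling.)

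**PROOF OF THEOREM 3.** (a) Suppose that $v_i>v$ for $i=1,\dots,n$. The difference defining $v_i$ is nonincreasing for $k\ge L$ and, by put-call parity, nondecreasing for $k\le-L$. It therefore exceeds $v$ at some $k_i\in[-L,L]$. By Jensen's inequality, $\beta_i\ne0$.

Let $\tilde F=(F,1)$, and let $u_i$ be the unit vector in the direction of $(\beta_i,-k_i)$. For unit vectors in $\mathbb R^{r+1}$, put $I_u=1\{u\cdot\tilde F>0\}$ and
$$q(u,u')=E\big[|\tilde F|\,|I_u-I_{u'}|\big]+\operatorname{angle}(u,u')/\pi.$$
This is the measure of the symmetric difference of two half-spaces through the origin, under a measure of total mass at most $1+\sqrt{r+1}$. Such half-spaces satisfy the hypothesis of the packing lemma. Hence, for $j\ge0$, the sphere has a $2^{-j}$-net $\mathcal N_j$ for $q$ with $O(2^{jr})$ points.

Let $J$ be the least integer with $\pi(1+L)4^{-J}\le v/2$. Let $u_{iJ}$ be the point of $\mathcal N_J$ nearest to $u_i$, and let $u_{i,j-1}$ be the point of $\mathcal N_{j-1}$ nearest to $u_{ij}$. Ties are broken by a fixed rule. Write $I_{ij}=I_{u_{ij}}$ and $I_{i,-1}=0$.

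Where $I_{iJ}\ne I_{u_i}$, we have
$$|u_i\cdot\tilde F|\le|u_i-u_{iJ}|\,|\tilde F|\le\pi2^{-J}|\tilde F|.$$
The loss from exercising according to $I_{iJ}$ is thus of second order:
$$E[(\beta_i\cdot F-k_i)^+]-E[I_{iJ}(\beta_i\cdot F-k_i)]\le\pi(1+L)4^{-J}\le v/2.$$
Because $E[(X_i-k_i)^+]\ge E[I_{iJ}(X_i-k_i)]$, we obtain $-E[I_{iJ}e_i]>v/2$.

The increment $I_{ij}-I_{i,j-1}$ depends on $i$ only through $u_{ij}$, and its second moment is at most $2^{1-j}$. A sum of $n'$ residuals has variance at most $n'$. Grouping the stocks by $u_{ij}$ and applying the Cauchy–Schwarz inequality, we get
$$\frac{nv}2\le\sum_{j=0}^J2^{(1-j)/2}\sqrt{n|\mathcal N_j|}\le C\sqrt n\sum_{j=0}^J2^{j(r-1)/2}.$$
Because $2^J$ is of order $v^{-1/2}$, Part (a) follows.

(b) Let $F$ be isotropic, with an atom of mass $1/2$ at the origin. Let the remaining mass have a smooth radial density $g$ that is positive exactly on a bounded open ball. By isotropy, the radius of the ball exceeds one. Hence the one-dimensional marginal $g_1$ of $g$ is positive on $[1/2,1]$.

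Let $\psi(s)=\int b(y)\sin(ys)\,dy$, where $b\ge0$ is a nonzero smooth function supported in $[1,2]$, scaled so that $|\psi'|\le1$. Then $\psi$ is odd and rapidly decreasing, and
$$\int_0^\infty\psi(s)\,ds=\int\frac{b(y)}y\,dy>0.$$

For small $\ell$, choose on the order of $\ell^{-(r-1)}$ unit vectors $u$, with $|u\pm u'|\ge\ell$ for distinct $u,u'$. For each of them and each $k\in\ell\mathbb Z\cap[1/2,1]$, put $\psi_{uk}(x)=\psi((u\cdot x-k)/\ell)$. We claim that
$$\int g\Big(\sum c_{uk}\psi_{uk}\Big)^2\le C\ell\sum c_{uk}^2.\tag{4}$$

Choose a real radial Schwartz function $\chi$ with $\chi^2\ge g$ whose Fourier transform is supported in the ball of radius $1/3$. The transform of $\chi\psi_{uk}$ is supported within distance $1/3$ of $\{yu/\ell:1\le|y|\le2\}$. These sets are at distance at least one for different $u$, so the corresponding functions are orthogonal. For fixed $u$, integrating first over $u^\perp$ gives
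$$\int\chi^2\Big(\sum_kc_{uk}\psi_{uk}\Big)^2\le C\ell\int\Big(\sum_kc_{uk}\psi(s-k/\ell)\Big)^2ds\le C'\ell\sum_kc_{uk}^2.$$
This proves (4).

Let $z_{uk}$ be $\psi_{uk}(F)1\{F\ne0\}$ minus its orthogonal projection on the span of $1,F_1,\dots,F_r$. The projection is uniformly $O(\ell^3)$, because the Fourier transforms of $g$ and $x_jg$ decrease rapidly.

For each pair $(u,k)$, create $\lfloor\ell^{-3}\rfloor$ stocks of the form
$$\tilde X_i=u\cdot F-\alpha\ell z_{uk}+\tfrac14\sigma_i1\{F=0\},$$
where $\alpha<1$ is a small positive constant and the $\sigma_i$ are random signs chosen as follows. Let $\Gamma$ be the covariance matrix of the terms $\alpha\ell z_{uk}$, indexed by stocks. By (4), $\|\Gamma\|\le C\alpha^2$. The $\sigma_i$ are the signs of standard normal variables, independent of $F$, with correlations $\sin(-16\pi\Gamma_{ij})$ for $i\ne j$.

This is a valid correlation matrix when $\alpha$ is small, uniformly in $\ell$. Indeed, it differs from $I-16\pi(\Gamma-\operatorname{diag}\Gamma)$ by a symmetric matrix whose absolute row sums are $O(\|\Gamma\|^2)$. The arcsine formula gives $E[\sigma_i\sigma_j]=-32\Gamma_{ij}$. Hence the residuals $\tilde X_i-u\cdot F$ are uncorrelated with each other and with $F$.

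When $F=0$, neither $u\cdot F$ nor $\tilde X_i$ exceeds $k$. Otherwise, with $s=(u\cdot F-k)/\ell$,
$$\tilde X_i-k=\ell(s-\alpha\psi(s))+O(\ell^3),$$
and $s-\alpha\psi(s)$ has the sign of $s$. Therefore
$$E[(u\cdot F-k)^+]-E[(\tilde X_i-k)^+]=\alpha\ell^2\int_0^\infty\psi(s)g_1(k+\ell s)\,ds+O(\ell^3)\ge c\ell^2.$$
The $\tilde X_i$ are uniformly bounded and have variances in $[1,2]$, so standardizing them changes only the constants. There are on the order of $\ell^{-(r+3)}$ of them. Taking $\ell$ to be a suitable multiple of $\sqrt v$ completes the proof. □

## 5. BOUNDS IN FINITE MARKETS

We now consider arbitrary baskets, scaled so that
$$\operatorname{tr}(A'RA)\le1,\qquad\sum_i|a_i|^2\le1.\tag{5}$$
For one basket with nonnegative weights and correlations, the first inequality implies the second. Errors are then measured in units of the basket's own standard deviation. In these units, residual risk need not be negligible even for a diversified basket.

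For computation, we assume that each $\mathcal M_i$ is given by an interval of prices and finitely many bounds on expectations of continuous piecewise polynomials. Alternatively, the interval may be replaced by a listed finite set of prices.

**THEOREM 4 (APPROXIMATION OF OPTIMAL BOUNDS).** *For all $r$, $d$, $L$, and $0<\varepsilon\le1$, there are $N$ and $t\in[1-\varepsilon^2/6,1)$, independent of $m$, with the following properties under (5).*

*(a) By solving at most $N(m+1)$ semidefinite optimization problems, each of size at most $N$ times a fixed polynomial in the size of the input, we obtain a value $\hat U$ with*
$$U(1)-\varepsilon\le\hat U\le U(t)+\varepsilon.$$
*In particular, if $\hat U=-\infty$ the data are inconsistent, and otherwise Problem (1) is feasible at $t$.*

*(b) If Problem (1) is feasible at $1+s$ for some $s\in[\varepsilon,1]$, then $|\hat U-U(1)|\le2\varepsilon$. This condition always holds for uncorrelated stocks.*

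*(c) Suppose that prices lie in listed finite sets, the data are rational, and $\phi$ can be evaluated exactly in polynomial time. Then the problems are linear, and $\hat U$ is computed in polynomial time, with an exponent that does not depend on $r$, $d$, $L$, or $\varepsilon$.*

The idea is to keep track of the factors, of a bounded number of exceptional stocks, and of the total residual that the other stocks contribute to each basket. Conditioning on little information to exploit low rank is familiar from Barak et al. (2011), where errors are controlled on average over pairs of variables. Here every marginal constraint and every entry of the shrunken correlation matrix must be met exactly.

### 5.1. The Reduced Problem

We take $L$ and $\varepsilon$ rational, enlarging $L$ and decreasing $\varepsilon$ if necessary. We fix the following constants in the order shown.

- Let $w=\varepsilon^2/64$, $\kappa=1+4w$, and $t=(1+5w)^{-2}$. Thus $1-t\le10w$.
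- Let $\gamma$ be the reciprocal of a perfect square, with $42rL^4\sqrt\gamma\le w^3$. Let $T_0\ge\sqrt{2(r+1)/\gamma}$ be an integer.
- Choose a rational $\Delta>0$ such that $\tau=\Delta^2/4$ satisfies $(d+2)\tau\le w$ and $2\tau T_0+2\Delta(\sqrt r+1)\le w/L$. Let $M=2T_0+2L+1$.
- Choose $T\ge4L$ with $d(4L)^6\le\tau T^4$, and a rational $\eta>0$ with $\eta\sqrt d\,(M+4T)\le\tau w/L$.
- Partition the ball of radius $T_0$ in $\mathbb R^r$ into $n_0$ Borel cells of diameter at most $\gamma$. Let $K\ge2n_0/\gamma$ be a multiple of $1/\gamma$, and let $h=K(K+r)/\gamma^2+1/\eta^2$.

Let $H$ be a set of stocks. For $x=(x_F,x_e,x_S)\in\mathbb R^r\times\mathbb R^H\times\mathbb R^d$, define
$$Y_i(x)=\begin{cases}\beta_i\cdot x_F+(x_e)_i,&i\in H,\\ \beta_i\cdot x_F,&i\notin H,\end{cases}\qquad P(x)=\sum_ia_iY_i(x)+x_S.$$
Let $C=\sum_{i\notin H}\delta_ia_ia_i'+\tau I$, and let $D_H$ be the submatrix of $D$ indexed by $H$. The reduced problem ranges over random vectors $W$ with coordinates in $\Delta\mathbb Z\cap[-M,M]$:
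$$
\begin{aligned}
\text{maximize}\quad&E[\phi(P(W))],\\
\text{subject to}\quad&E[W]=0,\quad E[WW']=\operatorname{diag}(I,\ D_H+\tau I,\ C),\\
&Y_i(W)\preceq\kappa\nu_i,\quad\nu_i\in\mathcal M_i,\qquad i=1,\dots,m.
\end{aligned}\tag{6}
$$

Write $p_x=\Pr(W=x)$. By Proposition 1(b) and (d), the last constraint says that there are nonnegative measures $\pi_{ix}$, with mass $p_x$ and first moment $p_xY_i(x)/\kappa$, whose sum over $x$ lies in $\mathcal M_i$. These are linear conditions on the moments of $\pi_{ix}$ over the intervals between breakpoints. Moments on a compact interval are characterized by positive semidefinite Hankel matrices (Karlin and Studden 1966). Thus (6) is a semidefinite problem, and a linear one when prices lie in finite sets.

It remains to choose $H$. Let $\mathcal F$ be the finite set of distributions obtained by centering the uniform distribution on $K$ points, not necessarily distinct, of $(\gamma/r)\mathbb Z^r$ in the ball of radius $T_0+1$. For $\hat f$ with distribution in $\mathcal F$, call stock $i$ *regular* if
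$$|a_i|\le\eta,\qquad E[(\beta_i\cdot\hat f)^2]\ge|\beta_i|^2-4L\sqrt\gamma,\qquad\beta_i\cdot\hat f\preceq(1+w)\nu_i\ \text{ for some }\nu_i\in\mathcal M_i.\tag{7}$$
The last condition is a feasibility problem of the kind just described.

**ALGORITHM A**

1. For each member of $\mathcal F$, find the set $H$ of stocks that are not regular.
2. Whenever $|H|\le h$, solve Problem (6).
3. Return the largest value $\hat U$ found, or $-\infty$ if none is found.

The next two propositions show that Problems (1) and (6) produce nearly the same distributions of the baskets.

### 5.2. From the Reduced Problem to the Market

**PROPOSITION 2.** *Let $W$ be feasible in (6), and suppose that $|a_i|\le\eta$ for $i\notin H$. Then there is an $X$, feasible in Problem (1) at $t$, with $E|A'X-P(W)|\le\varepsilon$.*

Drawing the stocks independently given $W$ produces the right correlations but the wrong basket residual. We therefore subtract that residual and insert the desired one through a small change in each stock. Because the changes must be uniformly small, we replace the residual by a bounded Riesz product of the kind used by Salem and Zygmund (1947).

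**PROOF.** Write $S=W_S$ and $Y_i=Y_i(W)$. By Proposition 1(d), there are $X_i^\circ$, conditionally independent given $W$, with $X_i^\circ/\kappa\sim\nu_i$ and $E[X_i^\circ\mid W]=Y_i$. Put $\zeta_i=X_i^\circ-Y_i$, so that $|\zeta_i|\le4L$.

For $i\notin H$, we have $c_i:=E[\zeta_i^2]=\kappa^2-|\beta_i|^2>\delta_i$. For these stocks, set $b_i=\delta_ia_i$ and $\alpha_i=b_i/c_i$. For $i\in H$, set $b_i=0$. By (5), $\sum_{i\notin H}|\alpha_i|^2\le1$. Define
$$\theta_j^\circ=T\,\operatorname{Im}\prod_{i\notin H}\Big(1+\sqrt{-1}\,\frac{\alpha_{ij}\zeta_i}T\Big),\qquad j=1,\dots,d.$$
Then $|\theta_j^\circ|\le T\exp(8L^2/T^2)\le2T$.

Expanding the product gives $\theta^\circ=\sum_{i\notin H}\alpha_i\zeta_i+\rho$, where $\rho$ consists of products of at least three distinct $\zeta_i$. Given $W$, products over different sets of indices are orthogonal. Hence $E[\theta^\circ\mid W]=0$, $E[\zeta_i\theta^\circ]=b_i$ for all $i$, and
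$$E|\rho|^2\le dT^2\sum_{n\ge3}\frac{(16L^2/T^2)^n}{n!}\le\frac{d(4L)^6}{T^4}\le\tau.$$
Because
$$\operatorname{Cov}(\theta^\circ)=\sum_{i\notin H}\frac{\delta_i^2}{c_i}a_ia_i'+\operatorname{Cov}(\rho),$$
the matrix $C-\operatorname{Cov}(\theta^\circ)$ is positive semidefinite. Its norm is at most $2$.

Let $\theta=\theta^\circ+(C-\operatorname{Cov}(\theta^\circ))^{1/2}\sigma$, where $\sigma$ is uniform on $\{\pm1\}^d$ and independent of everything else. Then
$$E[\theta\mid W]=0,\qquad\operatorname{Cov}(\theta)=C,\qquad E[\zeta_i\theta]=b_i,\qquad|\theta|\le4T\sqrt d.$$
Now let
$$Z_i=X_i^\circ+b_i'C^{-1}(S-\theta).$$
We have $\operatorname{Cov}(S-\theta)=2C$ and $E[X_i^\circ(S-\theta)]=-b_i$. Therefore the change has no effect on cross moments: for $i\ne j$,
$$E[Z_iZ_j]=\beta_i\cdot\beta_j-2b_i'C^{-1}b_j+2b_i'C^{-1}b_j=\beta_i\cdot\beta_j.$$

The added term has mean zero and absolute value at most $\eta\sqrt d(M+4T)/\tau\le w/L$. By Proposition 1(b) and (c), $Z_i\preceq(1+5w)\nu_i$. We apply Proposition 1(d) again, conditioning on all variables constructed so far. This gives $X_i\sim\nu_i$ with conditional means $\sqrt t\,Z_i$, and $X$ is feasible in Problem (1) at $t$.

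To compare the baskets, write $P=P(W)$ and
$$J=E|A'Y|^2+\sum_{i\notin H}\delta_i|a_i|^2=\operatorname{tr}(A'RA)+\tau\sum_{i\in H}|a_i|^2.$$
Because $E[Z_iY_j]=E[Y_iY_j]$ and $E[Z_iS]=b_i$, we have
$$E[(A'X)\cdot P]=\sqrt t\,J,\qquad E|P|^2=J+d\tau\le2,\qquad E|A'X|^2\le tJ+1-t.$$
It follows that $E|A'X-\sqrt tP|^2\le1-t+d\tau\le11w$. Because $1-\sqrt t\le5w$,
$$E|A'X-P|\le\sqrt{11w}+5\sqrt2\,w\le\varepsilon.\qquad\square$$

### 5.3. From the Market to the Reduced Problem

**PROPOSITION 3.** *For every model $X$, one of the problems solved in Step 2 of Algorithm A has a feasible solution $W$ with $E|A'X-P(W)|\le\varepsilon$.*

**PROOF.** Write $X_i=\beta_i\cdot F+e_i$ as in Proposition 1(a), on an atomless probability space.

*Step 1. Few stocks are irregular.* We have $\Pr(|F|>T_0)\le\gamma/2$. For each of the $n_0$ cells, cut the event that $F$ lies in the cell into pieces of probability $1/K$ and a smaller remainder. The pieces cover probability at least $1-\gamma$. Keep exactly $(1-\gamma)K$ of them, and let $G$ be the complement of their union, so that $\Pr(G)=\gamma$.

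Let $\mathcal Z$ be the $\sigma$-field generated by these pieces, and let $f=E[F\mid\mathcal Z]$. Off $G$ we have $|F|\le T_0$, $|f|\le T_0$, and $|F-f|\le\gamma$. On $G$ we have $|f|\le\sqrt{r/\gamma}\le T_0$. Rounding $f$ to $(\gamma/r)\mathbb Z^r$ and centering it gives an $\hat f$ with distribution in $\mathcal F$ and $|\hat f-f|\le\gamma$.

Put $g_i=\beta_i\cdot(F-f)$. Because $E[g_i^2]+E[(\beta_i\cdot f)^2]=|\beta_i|^2$,
$$\Big|E[g_i^2]+E[(\beta_i\cdot\hat f)^2]-|\beta_i|^2\Big|\le3\gamma\le\sqrt\gamma.\tag{8}$$

Let $\Pi$ be the orthogonal projection on the span of the $\mathcal Z$-measurable variables and the coordinates of $F$. This space has dimension at most $K+r$, so Bessel's inequality gives $\sum_i\|\Pi e_i\|_2^2\le K+r$. Thus all but at most $h$ stocks satisfy both $\|\Pi e_i\|_2\le\gamma/\sqrt K$ and $|a_i|\le\eta$. We show that these stocks are regular.

Every atom of $\mathcal Z$ has probability at least $1/K$, so $|E[e_i\mid\mathcal Z]|\le\gamma$. Hence $\beta_i\cdot\hat f$ differs from $E[X_i\mid\mathcal Z]$ by a mean-zero variable bounded by $2\gamma\le w/L$. By Proposition 1(b) and (c), the last condition in (7) holds. Moreover,
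$$E[g_i^2]=E[g_iX_i]-E[g_ie_i]\le L(\gamma+\sqrt\gamma)+\gamma\le3L\sqrt\gamma,$$
so (8) gives the middle condition.

The set $H$ of stocks that are not regular for $\hat f$ therefore has at most $h$ elements. For $i\in H$, let $\nu_i$ be the distribution of $X_i$. For $i\notin H$, take $\nu_i$ from (7). By (7) and (8), every $i\notin H$ satisfies $E[g_i^2]\le5L\sqrt\gamma$.

*Step 2. We remove the rare events.* Let
$$S_0=\sum_{i\notin H}a_ie_i,\qquad W_0=(F,e_H,S_0).$$
Then $P(W_0)=A'X$, and $W_0$ has covariance matrix $\operatorname{diag}(I,D_H,C-\tau I)$.

The event $G^*=G\cup\{|S_0|>\gamma^{-1/2}\}$ has probability between $\gamma$ and $2\gamma$. Let $\bar W$ equal $W_0$ off $G^*$ and $E[W_0\mid G^*]$ on $G^*$, and let $V=W_0-\bar W$. Thus $\bar W$ is a conditional expectation of $W_0$, and $|\bar W_F|,|\bar W_S|\le T_0$.

For $i\in H$, we have $Y_i(W_0)=X_i$. Hence $Y_i(\bar W)\preceq\nu_i$ and $|Y_i(V)|\le2L1_{G^*}$.

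For $i\notin H$, let $F^\circ$ equal $F$ off $G$ and $f$ on $G$. Because $|F^\circ-\hat f|\le2\gamma$, we have $\beta_i\cdot F^\circ\preceq(1+2w)\nu_i$, and so $|\beta_i\cdot F^\circ|\le2L$. Now $F^\circ$ and $\bar W_F$ are successive conditional expectations of $F$. Therefore $Y_i(\bar W)\preceq(1+2w)\nu_i$, and
$$E[Y_i(V)^2]\le E[g_i^2]+4L^2\Pr(G^*)\le13L^2\sqrt\gamma.$$

Let $\Gamma=\operatorname{Cov}(V_F)$, with pseudoinverse $\Gamma^+$. Almost surely,
$$(\beta_i\cdot V_F)^2\le(\beta_i'\Gamma\beta_i)(V_F'\Gamma^+V_F),$$
and the last factor has mean at most $r$. Combining the two kinds of stocks, we obtain
$$E\big[\max_iY_i(V)^2\big]\le13rL^2\sqrt\gamma+8L^2\gamma\le\frac{w^3}{2L^2}.\tag{9}$$
It is essential that (9) does not depend on $|H|$, because $h$ was chosen after $\gamma$.

*Step 3. We restore the covariance matrix.* Define
$$\omega(x)=\frac{L^2}{w^3}\max_iY_i(x)^2+\frac{|x_F|^2+|x_S|^2}{2(r+1)}.$$
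This function is homogeneous of degree two and vanishes only at zero. By (9), $E[\omega(V)]\le1$.

We generate an independent vector $\xi$ as follows. With probability $wE[\omega(V)]$, draw $x$ from the distribution of $V$ reweighted in proportion to $\omega$, and set $\xi=\pm x/\sqrt{w\omega(x)}$ with a fair sign. Otherwise set $\xi=0$. Then
$$E[\xi]=0,\qquad E[\xi\xi']=E[VV'],\qquad\Pr(\xi\ne0)\le w,\qquad\omega(\xi)\le1/w.$$
The last inequality gives $|Y_i(\xi)|\le w/L$ and $|\xi_F|,|\xi_S|\le T_0$.

The vector $W_1=\bar W+\xi$ thus has the same mean and covariance matrix as $W_0$, and $Y_i(W_1)\preceq(1+3w)\nu_i$ for all $i$. Its $F$ and $S$ parts have norm at most $2T_0$. By Proposition 1(b), its other coordinates are at most $2L+2T_0$ in absolute value.

Both $P(V)$ and $P(\xi)$ have second moment at most $E|A'X|^2\le1$. They vanish outside events of probability at most $2\gamma$ and $w$, respectively. Hence
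$$E|P(W_1)-A'X|\le\sqrt{2\gamma}+\sqrt w\le2\sqrt w.$$

*Step 4. We round to the grid.* Multiply the $F$ part of $W_1$ by $\sqrt{1-\tau}$, and then round all coordinates independently as follows. A coordinate $(n+u)\Delta$, with $n$ an integer and $|u|\le1/2$, moves to $(n-1)\Delta$, $n\Delta$, or $(n+1)\Delta$ with respective probabilities
$$\tfrac12\big(\tfrac12-u\big)^2,\qquad\tfrac34-u^2,\qquad\tfrac12\big(\tfrac12+u\big)^2.$$
The rounding error is at most $3\Delta/2$. It has conditional mean zero and conditional variance exactly $\tau$. The resulting $W$ therefore lies on the grid and has the mean and covariance matrix required in (6).

Each $Y_i(W)-Y_i(W_1)$ has mean zero and absolute value at most $2\tau T_0+2\Delta(\sqrt r+1)\le w/L$. Thus $Y_i(W)\preceq\kappa\nu_i$, and $W$ is feasible.

Finally, (5) gives $\operatorname{tr}(A'BB'A)\le1$, so
$$E|P(W)-P(W_1)|\le\tau+\sqrt{(d+2)\tau}\le2\sqrt w.$$
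Altogether, $E|A'X-P(W)|\le4\sqrt w\le\varepsilon$. □

**PROOF OF THEOREM 4.** (a) Because $\phi$ is 1-Lipschitz, the two inequalities follow from Propositions 3 and 2. Algorithm A solves at most $|\mathcal F|(m+1)$ problems. The grid in (6) has at most $(2M/\Delta+1)^{r+h+d}$ points. Both this number and $|\mathcal F|$ depend only on $r$, $d$, $L$, and $\varepsilon$.

(b) Mixing feasible distributions shows that $U$ is concave. By (5), $|U(t)-\phi(0)|\le1$ and $|U(1+s)-\phi(0)|\le\sqrt2$. Here $U(t)$ is finite because Problem (1) is feasible at $0$ and at $1+s$. Hence
$$U(t)-U(1)\le\frac{1-t}{1-t+s}\big(U(t)-U(1+s)\big)\le\frac{\varepsilon^2}{2s}\le\varepsilon.$$
For uncorrelated stocks, independent variables are feasible at every value of the parameter.

(c) In this case all the problems are linear, with rational coefficients of polynomial length. □

Propositions 2 and 3 do not involve $\phi$. Quoted options with 1-Lipschitz payoffs on the same baskets can therefore be added to (6) with tolerance $\varepsilon$. The distribution constructed in Proposition 2 then matches those quotes to within $2\varepsilon$.

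### 5.4. The Complexity of Exact Bounds

Without a restriction on $r$, deciding consistency is NP-hard even for $L=1$, because it amounts to membership in the correlation polytope (Pitowsky 1991).

With few factors, exact bounds remain NP-hard. Let $n_1,\dots,n_m$ be positive integers with sum $n$. Take uncorrelated stocks with values $\pm1$, weights $a_i=n_i/n$, and the butterfly payoff $\phi(x)=(1/n-|x|)^+$. If the integers cannot be split into two sets with equal sums, then $U(1)=0$. If they can, the independent model gives $U(1)\ge2^{-m}/n$. Thus the running time in Theorem 4(c) cannot also be polynomial in $\log(1/\varepsilon)$ unless P = NP.

## 6. CONCLUDING REMARKS

For bounded prices and a factor correlation matrix, options on different stocks are linked by one relation: each stock dominates its systematic part in convex order. The relation is exact when stocks have close substitutes. In any finite market, it holds to a given accuracy for all but a bounded number of stocks. Treating those stocks separately gives an approximation scheme for a problem that is NP-hard in general.

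The constant $N$ in Theorem 4 is very large, being exponential in a power of $1/\varepsilon$ that grows with $r$. The theorem establishes tractability in the number of stocks, and Theorems 1 and 2 are the results suited to computation. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial, whether the bound on prices can be removed, or whether the logarithm in Theorem 3 is needed.

## APPENDIX

**PROOF OF PROPOSITION 1.** (a) Let $\Xi=[B,\ D^{1/2}]$, so that $R=\Xi\Xi'$. Let $Z_0$ be an independent standard normal vector in $\mathbb R^{r+m}$. Then
$$Z=\Xi^+X+(I-\Xi^+\Xi)Z_0$$
is isotropic. Also $\Xi Z=X$, because $X$ lies in the range of $\Xi$ almost surely. Take $F$ to be the first $r$ coordinates of $Z$.

(b) The first claim follows by taking $\psi(y)=(|y|-cL)^+$, and the second from Jensen's inequality. For the third, take expectations in
$$\psi(Y+Y')\le\frac c{c+c'}\,\psi\Big(\frac{c+c'}cY\Big)+\frac{c'}{c+c'}\,\psi\Big(\frac{c+c'}{c'}Y'\Big).$$

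(c) Let $X\sim\nu$, and let $\sigma$ be a random sign with $E[\sigma\mid X]=X/L$. Then $E[\sigma]=0$ and $E[\sigma X]=1/L$, so $E[X\mid\sigma]=\sigma/L$. Thus $c\sigma/L\preceq c\nu$. A convex $\psi$ lies below its chord on $[-c/L,c/L]$, so $E[\psi(Y)]\le E[\psi(c\sigma/L)]$.

(d) By the theorem of Strassen (1965), if one distribution precedes another in convex order, there is a transition kernel that carries the first to the second and has conditional mean equal to its starting point. Apply such a kernel to each $Y_i$, independently given $W$, and divide the result by $c$. □

## REFERENCES

Ansari, J., E. Lütkebohmert, A. Neufeld, J. Sester. 2024. Improved robust price bounds for multi-asset derivatives under market-implied dependence information. *Finance Stoch.* **28**. arXiv:2204.01071.

Barak, B., P. Raghavendra, D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *Proc. 52nd IEEE Sympos. Foundations Comput. Sci.* 472–481.

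Bernard, C., L. Rüschendorf, S. Vanduffel, R. Wang. 2017. Risk bounds for factor models. *Finance Stoch.* **21** 631–659.

Bertsimas, D., I. Popescu. 2002. On the relation between option and stock prices: A convex optimization approach. *Oper. Res.* **50**(2) 358–374.

Boyle, P., X. S. Lin. 1997. Bounds on contingent claims based on several assets. *J. Financial Econom.* **46** 383–400.

Candès, E. J. 1999. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* **6** 197–218.

Chamberlain, G., M. Rothschild. 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* **51** 1281–1304.

d'Aspremont, A., L. El Ghaoui. 2006. Static arbitrage bounds on basket option prices. *Math. Programming* **106** 467–489.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

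Henrion, D., F. Kirschner, E. de Klerk, M. Korda, J.-B. Lasserre, V. Magron. 2023. Revisiting semidefinite programming approaches to options pricing: Complexity and computational perspectives. *INFORMS J. Comput.* **35**. arXiv:2111.07701.

Hobson, D., P. Laurence, T.-H. Wang. 2005. Static-arbitrage upper bounds for the prices of basket options. *Quant. Finance* **5** 329–342.

Jagannathan, R. 1984. Call options and the risk of underlying securities. *J. Financial Econom.* **13** 425–434.

Karlin, S., W. J. Studden. 1966. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Lo, A. 1987. Semiparametric upper bounds for option prices and expected payoffs. *J. Financial Econom.* **19** 373–388.

Matoušek, J. 1996. Improved upper bounds for approximation by zonotopes. *Acta Math.* **177** 55–73.

——. 1999. *Geometric Discrepancy: An Illustrated Guide*. Springer, Berlin.

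Neufeld, A., A. Papapantoleon, Q. Xiang. 2023. Model-free bounds for multi-asset options using option-implied information and their exact computation. *Management Sci.* **69** 2051–2068.

Padmanabhan, D., K. Natarajan, K. Murthy. 2021. Exploiting partial correlations in distributionally robust optimization. *Math. Programming* **186** 209–255.

Pitowsky, I. 1991. Correlation polytopes: Their geometry and complexity. *Math. Programming* **50** 395–414.

Popescu, I. 2007. Robust mean-covariance solutions for stochastic optimization. *Oper. Res.* **55** 98–112.

Ross, S. A. 1976. The arbitrage theory of capital asset pricing. *J. Econom. Theory* **13** 341–360.

Salem, R., A. Zygmund. 1947. On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA* **33** 333–338.

Scarf, H. 1958. A min-max solution of an inventory problem. K. J. Arrow, S. Karlin, H. Scarf, eds. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, Stanford, CA, 201–209.

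Siegel, J. W., J. Xu. 2024. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.* **24** 481–537.

Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

Unluturk, B., D. Padmanabhan, K. Natarajan. 2026. On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684.
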